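# Learning Separable SVMs from $k$-wise Independent Sloppy Labels: a Threshold at $k\approx 1/\gamma^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many examples are needed to learn a hyperplane of margin $\gamma$ to error $\varepsilon$ from *sloppy labels* (labels flipped with a class-dependent probability) when the flips are only $k$-wise independent. The noise-free data are separable, the two noise rates are known, fixed and not both zero, and the joint law of the flips is otherwise worst-case. We prove an all-or-nothing law. For every $k$ from $2$ up to $1/\gamma^2$ divided by a polylogarithmic factor, the sample complexity is $\tilde\Theta(1/(\gamma^2\varepsilon^2))$, and a convex program attains it. Once $k$ exceeds $1/\gamma^2$ by a logarithmic factor, it is $\tilde\Theta(1/(\gamma^2\varepsilon))$. The lower bound is unconditional and holds for all learners, whatever their running time. It also covers one-sided noise, that is, learning from positive and unlabeled data.

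## 1 Introduction

This paper asks how much independence is needed to learn a large margin classifier from sloppily labeled data. Stempfel and Ralaivola [18] built an unbiased estimate of the SVM functional under class-dependent flips (see also [12]) and proved that it converges uniformly. On data separable with margin $\gamma$, their bound gives error $\varepsilon$ from $O(1/(\gamma^2\varepsilon^2))$ examples. Their proof uses McDiarmid's inequality, and hence the mutual independence of all the flips.

Two questions follow. The first is whether mutual independence is needed, since it is doubtful in the applications that [18] proposes. The second is whether $1/\varepsilon^2$ is the right price. With mutually independent flips, exhaustive search needs only $\tilde O(1/(\gamma^2\varepsilon))$ examples. For symmetric noise, Diakonikolas et al. [5] gave an efficient learner using $\tilde O(1/(\gamma^2\varepsilon^2))$ examples, and proved a lower bound of order $\tilde\Omega(1/(\gamma^{1/2}\varepsilon^2))$ for efficient statistical query algorithms and low-degree tests.

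We show that the two questions have a common answer, for separable data and fixed, known, nonzero noise. Pairwise independence suffices for the sample size of [18]. Up to logarithms, *no learner* improves on that sample size until the flips are about $1/\gamma^2$-wise independent, which is the independence consumed by the union bound behind exhaustive search. Below this threshold, convex optimization is minimax optimal in both $\gamma$ and $\varepsilon$, up to logarithms. Our bounds leave open a polylogarithmic window of values of $k$ around the threshold.

The lower bound hides a second classifier, a *decoy*, inside the noise. Hiding structure in $k$-wise independent bits goes back at least to Alon and Nussboim [1]. O'Donnell and Zhao [15] showed how to repair a law whose low-degree moments are nearly right, and [9] draws other rigorous consequences from such moments. The difficulty here is that, at the optimal sample size, a naively planted decoy is visible to polynomials of constant degree. We therefore draw it from a posterior distribution that is built, together with part of the noise, by a belief propagation iteration. This step is inspired by quiet planting [10], stochastic localization [7] and Bolthausen's iteration [4].

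Section 2 gives the setting and its motivation. Section 3 states and proves the result. Section 4 draws a consequence for mutually independent noise.

## 2 Formal Setting and Motivations

### 2.1 Notation

The input space $\mathcal X$ is the unit ball of an infinite-dimensional separable Hilbert space. A *$\gamma$-margin problem* is a distribution $D$ on $\mathcal X\times\{-1,+1\}$ for which some $\mathbf w^*$ with $\|\mathbf w^*\|\le1$ satisfies $y\langle\mathbf w^*,\mathbf x\rangle\ge\gamma$ almost surely. The error of a classifier $h$ is $\mathbb P_D(h(\mathbf x)\ne y)$.

The noise rates $\eta^+,\eta^-\ge0$ are known and satisfy $\eta^++\eta^-<1$. We write
$$K=\frac1{1-\eta^+-\eta^-},\qquad \eta=\max(\eta^+,\eta^-).$$
A sample $\{(\mathbf x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from $D$, and the learner observes the pairs $(\mathbf x_i,\tilde y_i)$, where $\tilde y_i=\sigma_iy_i$.

The noise is *$k$-wise independent* if, conditionally on the noise-free sample, $\mathbb P(\sigma_i=-1)=\eta^{y_i}$ for all $i$ and any $k$ or fewer of the $\sigma_i$ are independent. Their joint law is otherwise arbitrary. It may depend on $D$ and on the sample, and the learner does not know it.

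**Tackled problem.** Let $N_k(\gamma,\varepsilon)$ be the least $n$ for which some learner has expected error at most $\varepsilon$ on every $\gamma$-margin problem, under every $k$-wise independent noise. The learner may be randomized, improper and computationally unbounded. We want to determine $N_k$. Since a learner can discard examples, the failure of all learners at size $n$ implies $N_k>n$.

### 2.2 Main Motivation: Asymmetric Semi-Supervised Learning

In [18], learning from positive and unlabeled data is reduced to the case $\eta^-=0<\eta^+$ by declaring all unlabeled points negative. The flips then record which positives were left unlabeled. They are mutually independent only if each positive was selected by its own coin toss, which is a strong assumption on how a database is curated. The multi-instance reduction of [18] also produces dependent flips.

Limited independence does not describe every such dependence, but it is the standard scale on which to measure how much independence a guarantee uses. We prove the lower bound for one-sided noise first, and the other cases follow from it.

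## 3 Proposed Approach

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $0<\gamma\le1/2$, $0<\varepsilon\le1/8$ and $L=\ln(K/(\gamma\varepsilon))$.*

1. *For all $k\ge2$,*
$$\frac1{32\gamma^2\varepsilon}\le N_k(\gamma,\varepsilon)\le\left\lceil\frac{16K^2}{\gamma^2\varepsilon^2}\right\rceil,$$
*and the upper bound is achieved by a convex program.*
2. *If $2\le k\le c/(\gamma^2L^4)$, then*
$$N_k(\gamma,\varepsilon)\ge\frac{c\,\eta^2}{\gamma^2\varepsilon^2L^9}.$$
3. *If $k\ge CL/\gamma^2$, then*
$$N_k(\gamma,\varepsilon)\le\frac{CK^2L}{\gamma^2\varepsilon}.$$

Item 2 is the main result. Items 1 and 3 analyze known procedures, and we treat them first.

### 3.1 Two Learners Robust to Dependent Flips

Let $Z_i=K(\tilde y_i+\eta^+-\eta^-)$ and $\xi_i=Z_i-y_i$. Given the noise-free sample, $\xi_i$ is centered and ranges in an interval of length $2K$. This is the correction that underlies the functional of [18].

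The first learner uses the double hinge loss of [6]. It depends on the labels only through a mean vector, as in [16]:
$$\min_{\|\mathbf w\|\le1/\gamma}\ \frac1n\sum_{i=1}^n\Big[\max(1,|\langle\mathbf w,\mathbf x_i\rangle|)-Z_i\langle\mathbf w,\mathbf x_i\rangle\Big].\tag{1}$$

*Proof of item 1.* Let $G$ be the objective of (1) with $y_i$ in place of $Z_i$. It vanishes at $\mathbf w^*/\gamma$, and it dominates the empirical mean of the ramp loss $\min(1,\max(0,1-y\langle\mathbf w,\mathbf x\rangle))$.

The two objectives differ by at most $\|\bar{\boldsymbol\xi}\|/\gamma$, where $\bar{\boldsymbol\xi}=\frac1n\sum_i\xi_i\mathbf x_i$. Pairwise independence gives $\mathbb E\|\bar{\boldsymbol\xi}\|^2\le K^2/n$. A solution $\hat{\mathbf w}$ of (1) therefore has $\mathbb EG(\hat{\mathbf w})\le2K/(\gamma\sqrt n)$. By symmetrization and contraction (see [3]), the expected largest excess of the true ramp loss over the empirical one is at most $2/(\gamma\sqrt n)$. The expected error is thus at most $4K/(\gamma\sqrt n)$.

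For the lower bound, take $d=\lfloor\gamma^{-2}\rfloor$ orthonormal points with uniformly random labels. Every labeling has margin $\gamma$. Spread mass $8\varepsilon$ evenly over $d-1$ of the points and put the rest on the last one. If $n\le(d-1)/(16\varepsilon)$, each of the $d-1$ points is unseen with probability at least $1/2$, so the expected error under independent noise is at least $2\varepsilon$. Finally, $d-1\ge\gamma^{-2}/2$. □

*Proof of item 3.* Let $d=\lfloor\gamma^{-2}\rfloor$, $n\ge2d$ and $m=2\lceil(d+1)\ln(2n+1)\rceil$, and assume $k\ge m$. The candidates are the hyperplanes whose normal is a sum of at most $d$ vectors $\pm\mathbf x_i$. There are at most $(2n+1)^d$ of them. By the perceptron theorem [13], one of them agrees with all the $y_i$. The learner returns a candidate $h$ maximizing $\sum_iZ_ih(\mathbf x_i)$, in the manner of [2].

Suppose a candidate disagrees with the $y_i$ on a set $I$ of size $r\ge1$. It can be returned only if $\sum_{i\in I}y_i\xi_i\le-r$. The $m$-th moment of this sum is the same as for independent flips, hence at most $(2mK^2r)^{m/2}$ by Hoeffding's inequality. For $r\ge6mK^2$, the event therefore has probability at most $3^{-m/2}$. By a union bound, the output has fewer than $6mK^2$ disagreements, except with probability $1/(2n+1)$.

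We conclude by sample compression [8]. Fix the indices and signs that define a candidate. The candidate is independent of the remaining examples, which number at least $n/2$. If its error exceeds $48mK^2/n$, Chernoff's bound shows that it has fewer than $6mK^2$ disagreements with probability at most $e^{-3m}$. A second union bound gives an expected error of at most $49mK^2/n$. For $n=\lceil C'K^2L/(\gamma^2\varepsilon)\rceil$, with $C'$ a large constant, this is at most $\varepsilon$ and $m=O(L/\gamma^2)$. □

### 3.2 A Family of Hard Problems

The rest of the section proves item 2. By symmetry, assume $\eta=\eta^->0$.

**Reduction to one-sided noise.** Start from the rates $(0,\eta')$ with $\eta'=\eta^-/(1-\eta^+)\in[\eta,1)$. Turn each observed $+1$ into $-1$ independently with probability $\eta^+$. This yields the rates $(\eta^+,\eta^-)$ and preserves $k$-wise independence. We may therefore assume that $\eta^+=0$ and $\eta^-=\eta$. Of $L$ we only use that $L\ge\ln(1/(\gamma\varepsilon))\ge2$.

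**Parameters.** We choose small absolute constants $c_1$, $c_2$ and $c$, in this order. Below, $C$ denotes absolute constants that do not depend on them. If $\varepsilon>c_2\eta/L^5$, item 2 follows from item 1. Otherwise, let $t$ be the integer with $p=2^{-t}\in[25\varepsilon,50\varepsilon)$, and put
$$B=\Big\lfloor\frac1{4t^2\gamma^2}\Big\rfloor,\qquad J=\lceil\log_2B\rceil,\qquad \delta=\frac{c_1}{L^7},\qquad n=\Big\lfloor\frac{\delta\eta^2B}{p^2}\Big\rfloor .$$
The assumptions on $\varepsilon$ and $k$ give
$$20\le t\le2L,\quad J\le3L,\quad pt^3\le\frac{\eta}{2000},\quad \frac nB\ge30L,\quad B\ge1000\,kt^2.\tag{2}$$
Since $\delta\eta^2B/p^2\ge c\eta^2/(\gamma^2\varepsilon^2L^9)$, it suffices to show that every learner fails with $n$ examples.

**The problems.** An instance is a uniform tuple $x\in[B]^t$, represented by $\mathbf x=t^{-1/2}\sum_l\mathbf e_{l,x_l}$, where the $\mathbf e_{l,b}$ are orthonormal. A *table* $a\in\{0,1\}^{[t]\times[B]}$ defines the classifier $h_a$, which is $+1$ if $a(l,x_l)=1$ for all $l$, and $-1$ otherwise.

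The vector with coordinates $a(l,b)-1+\frac1{2t}$ has norm at most $\sqrt{tB}$. Its inner product with $\mathbf x$ has the sign of $h_a(\mathbf x)$ and magnitude at least $1/(2\sqrt t)$. So each table defines a $\gamma$-margin problem.

The target table $a$ is uniformly random. Write $X=(x_{il})$ for the $n$ sampled tuples, and put
$$a_{il}=a(l,x_{il}),\qquad u_i(a)=\prod_la_{il}.$$
The same double-index convention applies to every array indexed like a table.

Our aim is a noise that is exactly $k$-wise independent given $a$, but under which, with constant probability, the observed labels treat $a$ and a decoy table $a'$ symmetrically. We expand the decoy's contribution in the centered entries of $a'$ and hide it in three parts: order one, orders two and three, and orders four and more.

### 3.3 Removing the First-Order Trace of the Decoy

The noise first draws random *hints* about $a$. They are internal to the noise, and the learner does not see them.

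Call $(\theta,\mu)\in\mathbb R^t\times\mathbb R^t$ *admissible* if $0\le\theta_l\le4p$ and $|\mu_l-\frac12|\le\frac1{10t}$ for all $l$. Define
$$T_l(\theta,\mu)=\prod_{m\ne l}\frac{\mu_m}{1-\theta_m(1-\mu_m)}.$$
On admissible pairs each factor is at most $\frac12(1+\frac1{5t})^2$, so $0\le T_l\le3p$. The partial derivatives of the logarithm of each factor are at most $3$ in absolute value. Hence, for admissible pairs,
$$|T_l(\theta,\mu)-T_l(\theta',\mu')|\le9pt\,(\|\theta-\theta'\|_\infty+\|\mu-\mu'\|_\infty).\tag{3}$$

Let $\alpha=\eta/(8tJ)$ and $N=2n/B$. The procedure *fails* at once if some group $\{i:x_{il}=b\}$ has more than $N$ elements. Otherwise it starts from $\theta^0_{il}=0$ and $\mu^0(l,b)=\frac12$, and performs the following for $j=0,\dots,J-1$.

1. Set $\theta^{j+1}_{il}=T_l(\theta^j_i,\mu^j_i)$ and $\beta^j_{il}=\dfrac{\theta^j_{il}-\theta^{j+1}_{il}}{\alpha(1-\theta^j_{il})}$.
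2. Draw independent hints $z^j_{il}\in\{-1,+1\}$ with means $\beta^j_{il}a_{il}$.
3. Let $\mu^{j+1}(l,b)$ be the probability that $a(l,b)=1$ given $X$ and all hints so far.
4. If $\|\mu^{j+1}-\mu^j\|_\infty>2^{-j}/(20t)$, stop and fail.

On success, write $\theta=\theta^J$ and $\mu=\mu^J$. In every case, let
$$M_i=\prod_j\prod_l(1+\alpha z^j_{il})\,\frac{1-\theta^j_{il}a_{il}}{1-\theta^{j+1}_{il}a_{il}},\tag{4}$$
where $j$ runs over the rounds in which hints were drawn.

**Lemma 1.** *The procedure is well defined and has the following properties.*

*(i) Given $X$ and the hints, the entries of $a$ are independent.*

*(ii) $0<M_i\le e^{\eta/4}$, and $\mathbb E[\prod_{i\in S}M_i\mid X,a]=1$ for every $S\subseteq[n]$.*

*(iii) It succeeds with probability at least $0.98$. On success, each $(\theta_i,\mu_i)$ is admissible and $|\theta_{il}-T_l(\theta_i,\mu_i)|\le4p/B$.*

*Proof.* Until failure, step 4 and the bound $T_l\le3p$ keep all pairs admissible. By induction,
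$$\|\theta^{j+1}-\theta^j\|_\infty\le4p\,2^{-j}.$$
Indeed, this holds for $j=0$, and (3) bounds the next difference by $9pt(4p+\frac1{20t})2^{-j}\le2p\,2^{-j}$. The case $j=J$, with $\theta^{J+1}$ defined as in step 1, gives the last claim of (iii).

It follows that $|\beta^j_{il}|\le\beta2^{-j}$ with $\beta=8p/\alpha$. Let $\Lambda=\ln(200\,tBJ)\le CL$. For $c_1$ small enough,
$$\beta^2N\Lambda\le C\delta t^2J^2\Lambda\le\frac1{400t^2}.\tag{5}$$
In particular $\beta\le1/2$, so step 2 makes sense.

(i) Each $\beta^j_{il}$ is determined by $X$ and the earlier hints. The likelihood of $a$ is proportional to $\prod_{j,i,l}(1+z^j_{il}\beta^j_{il}a_{il})$, which factorizes over the entries of $a$.

(ii) The fractions in (4) telescope, so $M_i\le(1+\alpha)^{tJ}(1-4p)^{-t}\le e^{\eta/4}$. Given $X$, $a$ and the earlier hints, the factors of round $j$ are independent. Each has mean $1$, by the choice of $\beta^j_{il}$. The partial products over the rounds therefore form a martingale of mean $1$.

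(iii) By Chernoff's bound and (2), immediate failure has probability at most $tBe^{-n/(3B)}<0.01$. In round $j$, the log-odds of $a(l,b)$ change by
$$\sum_{i:\,x_{il}=b}\ln(1+z^j_{il}\beta^j_{il}).$$
Use $|\ln(1+r)-r|\le r^2$ for $|r|\le\frac12$, and apply Hoeffding's inequality given $X$, $a$ and the past. Except with probability $2e^{-\Lambda}$, the change is at most $2^{-j}(\beta\sqrt{2N\Lambda}+2N\beta^2)$ in absolute value. By (5), this is at most $2^{-j}/(10t)$. The probability $\mu(l,b)$ moves by at most a quarter of this amount. A union bound over $(j,l,b)$ costs $0.01$. □

Assume success until the end of Section 3.4. Let $\mathbb E_\mu$ denote expectation over a table $a'$ with independent entries of means $\mu$. Define
$$Q_i(a')=\frac{1-u_i(a')}{\kappa_i\prod_l(1-\theta_{il}a'_{il})},$$
where $\kappa_i$ is chosen so that $\mathbb E_\mu Q_i=1$. By (4),
$$(1-u_i(a))\,M_i\,Q_i(a')=\kappa_i\,Q_i(a)\,Q_i(a')\prod_{j,l}(1+\alpha z^j_{il}).\tag{6}$$
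Given $X$ and the hints, this expression is *symmetric in $a$ and $a'$*.

Let $\zeta=2(a'-\mu)$ and expand
$$Q_i=1+\sum_{\emptyset\ne U\subseteq[t]}q_{iU}\prod_{l\in U}\zeta_{il}=1+A_i+H_i,$$
where $A_i$ collects the terms with $|U|\le3$ and $H_i$ those with $|U|\ge4$. Put $s=\eta/8$.

**Lemma 2.** *We have $|q_{iU}|\le4p$ for all $U$, and $|q_{iU}|\le4p/B$ if $|U|=1$. Moreover $|A_i|\le s/2$ always, and $|H_i|\le s/4$ whenever $u_i(a')=0$.*

*Proof.* Drop the index $i$ and let $g_l=\theta_l/(1-\theta_l)\le5p$. Then
$$\kappa Q=\prod_l(1+g_la'_l)-\prod_l(1+g_l)a'_l .$$
The coefficient of $\prod_{l\in U}\zeta_l$ in this expression is
$$\prod_{l\in U}\frac{g_l}2\prod_{l\notin U}(1+g_l\mu_l)\;-\;2^{-|U|}\prod_l(1+g_l)\prod_{l\notin U}\mu_l.\tag{7}$$
The subtracted term lies in $[0,2p]$. For $U\ne\emptyset$, the first term lies in $[0,3p]$. Taking $U=\emptyset$ gives $1-2p\le\kappa\le e^{5pt}$. Hence $|q_U|\le4p$.

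For $U=\{l\}$, expression (7) equals
$$\tfrac12(1+g_l)\prod_{m\ne l}(1+g_m\mu_m)\cdot\big(\theta_l-T_l(\theta,\mu)\big),$$
so Lemma 1(iii) gives $|q_U|\le4p/B$.

Since $|\zeta_l|\le2$, we have $|A|\le32pt^3$. If $u(a')=0$, then $|Q-1|\le16pt$, and so $|H|\le48pt^3$. We conclude with (2). □

The hints have thus made the first-order terms smaller by a factor $B$, without changing any moment of the noise.

### 3.4 Hiding the Higher Orders

We encode $A_i$ in an auxiliary sign $v_i\in\{-1,+1\}$ with law
$$P_i(v_i\mid a')=\tfrac12\big(1+v_iA_i(a')/s\big)\in[\tfrac14,\tfrac34].$$
With $\mathbf 1$ the all-ones table, define
$$\lambda_i(v_i)=\frac{(1+sv_i)P_i(v_i\mid\mathbf 1)}{1+A_i(\mathbf 1)},\qquad \Delta_i(v_i,a')=\frac{\lambda_i(v_i)H_i(a')}{P_i(v_i\mid a')}.$$
The numbers $\lambda_i(\pm1)$ are positive and sum to $1$. Therefore
$$\sum_{v_i}P_i(v_i\mid a')\,(1+sv_i+\Delta_i)=Q_i(a').\tag{8}$$
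If $u_i(a')=1$, then $A_i(a')=A_i(\mathbf 1)$ and $H_i(a')=-1-A_i(\mathbf 1)$, so $1+sv_i+\Delta_i=0$. Otherwise $|\Delta_i|\le s$ by Lemma 2. In both cases,
$$0\le1+sv_i+\Delta_i\le1+2s.\tag{9}$$

For $v\in\{-1,+1\}^n$ and $S\subseteq[n]$, let
$$m_v(S)=\mathbb E_\mu\Big[\prod_{i=1}^n2P_i(v_i\mid a')\prod_{i\in S}\Delta_i(v_i,a')\Big],\qquad f(v)=m_v(\emptyset),$$
$$\Gamma(v)=\sum_{1\le|S|\le k}\Big(\frac{110\,k}{|S|\,s^2}\Big)^{|S|}m_v(S)^2 .$$
Thus $f$ is the density of the auxiliary signs with respect to the uniform law, and $\Gamma$ measures the moments that remain to be cancelled. The next lemma bounds both, by a second moment computation of the kind surveyed in [11].

**Lemma 3.** *Averaging over $X$, the hints and an independent uniform $v$,*
$$\mathbb E\Big[\mathbb I_{\rm success}\big((f(v)-1)^2+\Gamma(v)\big)\Big]\le10^{-4}.$$

*Proof.* By definition,
$$m_v(S)=\prod_{i\in S}2\lambda_i(v_i)\cdot\mathbb E_\mu\Big[\prod_{i\notin S}(1+v_iA_i/s)\prod_{i\in S}H_i\Big].$$
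Since $0\le\lambda_i\le1$, Parseval's identity gives
$$\mathbb E_v\,m_v(S)^2\le4^{|S|}\sum_{S'\cap S=\emptyset}s^{-2|S'|}\Big(\mathbb E_\mu\prod_{i\in S'}A_i\prod_{i\in S}H_i\Big)^2.\tag{10}$$

*Removing the dependence on the hints.* Let $\chi$ be a table of independent entries, equal to $4$ with probability $1/3$ and to $-2$ otherwise. These entries are centered, and their $r$-th moment is at least $2^r$ for $r\ge2$. So every moment of an entry of $\chi$ dominates the absolute value of the same moment of an entry of $\zeta$.

Define $\bar A_i$ and $\bar H_i$ from $A_i$ and $H_i$ by replacing $\zeta$ with $\chi$, and each $q_{iU}$ with its bound from Lemma 2. Expanding into monomials shows that
$$\Big|\mathbb E_\mu\prod_{S'}A_i\prod_SH_i\Big|\le\mathbb E_\chi\prod_{S'}\bar A_i\prod_S\bar H_i .$$
The right side depends on $X$ only. Insert it in (10), write the square with an independent copy $\chi'$, sum over $S'$, and average over the i.i.d. rows of $X$. For $|S|=j$ we obtain
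$$\mathbb E\big[\mathbb I_{\rm success}\,m_v(S)^2\big]\le4^j\,\mathbb E_{\chi,\chi'}\big[(1+\rho_A/s^2)^{n-j}\rho_H^{\,j}\big].\tag{11}$$
Here $\rho_A=\mathbb E_x[\bar A(\chi)\bar A(\chi')]$ for a single uniform tuple $x$, and $\rho_H$ is defined likewise. The same computation with $S=\emptyset$, omitting the term $S'=\emptyset$, gives
$$\mathbb E\big[\mathbb I_{\rm success}(f-1)^2\big]\le\mathbb E_{\chi,\chi'}(1+\rho_A/s^2)^n-1.\tag{12}$$

*Bounding the overlaps.* Let
$$\omega=\frac1B\sum_{l=1}^t\Big(\Big|\sum_b\chi(l,b)\Big|+\Big|\sum_b\chi'(l,b)\Big|+\Big|\sum_b\chi(l,b)\chi'(l,b)\Big|\Big)\le24t .$$
The coordinates of $x$ are independent. Hence the average over $x$ of $\prod_{l\in U}\chi(l,x_l)\prod_{l\in U'}\chi'(l,x_l)$ is a product, over $l\in U\cup U'$, of one of the three row averages that appear in $\omega$. Over all pairs with $|U\cup U'|=r$, the absolute values of these products sum to at most $\omega^r/r!$.

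In $\rho_H$ we have $r\ge4$. In $\rho_A$ we have $r\le6$, and $r=1$ only when both sets are singletons. Therefore
$$|\rho_H|\le16p^2\omega^4e^{\omega},\qquad|\rho_A|\le Cp^2\big(t/B^2+t^4\omega^2\big).$$

By Hoeffding's inequality and convexity, there is an absolute constant $C_0$ such that $Y=B\omega^2/(C_0t^2)$ satisfies $\mathbb Ee^Y\le2$. As $np^2/s^2\le64\delta B$,
$$2n|\rho_A|/s^2\le C\delta t^6(1+Y)\le Cc_1(1+Y).$$
For small $c_1$, Jensen's inequality then gives
$$\mathbb E\exp(2n|\rho_A|/s^2)\le1+Cc_1\le2.\tag{13}$$
So the right side of (12) is at most $Cc_1$.

The bound $\mathbb Ee^Y\le2$ also gives, for $r\ge1$,
$$\|\omega\|_r\le Ct\sqrt{r/B},\qquad\|e^\omega\|_r\le2e^{Crt^2/B}.$$
For $j\le k\le B/t^2$, it follows that
$$\|\rho_H\|_{2j}\le16p^2\,\|\omega\|_{16j}^4\,\|e^\omega\|_{4j}\le Cp^2t^4j^2/B^2 .$$
Apply the Cauchy–Schwarz inequality and (13) to (11), and use $\binom nj\le(en/j)^j$:
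$$\mathbb E[\mathbb I_{\rm success}\Gamma]\le2\sum_{j=1}^k\Big(\frac{Ck}{js^2}\cdot\frac nj\cdot\frac{p^2t^4j^2}{B^2}\Big)^j\le2\sum_{j\ge1}\Big(\frac{C\delta t^4k}B\Big)^j\le Cc_1 .$$
Choosing $c_1$ small ends the proof. □

The powers of $j$ cancel in the last display because $H_i$ starts at order four. This is why orders two and three were treated separately.

To cancel the remaining moments exactly, we recall two standard inequalities.

**Theorem 2 (Hypercontractivity; see [14, Chapter 9]).** *Let $q:\{-1,+1\}^n\to\mathbb R$ have Fourier coefficients $\hat q(S)$, and take norms under the uniform law. For $\tau\in[0,1]$, we have $\sum_S\tau^{|S|}\hat q(S)^2\le\|q\|_{1+\tau}^2$. If $q$ has degree at most $k$, then $\|q\|_2\le e^k\|q\|_1$.*

The next lemma is a level-by-level version of the duality argument of O'Donnell and Zhao [15].

**Lemma 4.** *Let real numbers $m(S)$, $1\le|S|\le k$, satisfy $\sum_S(110k/|S|)^{|S|}m(S)^2\le1$. Then there is a random $v'\in\{-1,+1\}^n$ with $\mathbb E\prod_{i\in S}v'_i=m(S)$ for all these $S$.*

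*Proof.* Suppose not. Separating $m$ from the convex set of attainable moments yields a polynomial $q\ge0$ of degree at most $k$ such that $\hat q(\emptyset)+\sum_{S\ne\emptyset}\hat q(S)m(S)<0$. Normalize it so that $\hat q(\emptyset)=\|q\|_1=1$.

Hölder's inequality and Theorem 2 give $\|q\|_{1+\tau}\le\|q\|_2^{2\tau/(1+\tau)}\le e^{2k\tau}$. Taking $\tau=j/k$ in Theorem 2,
$$\sum_{|S|=j}\hat q(S)^2\le(e^4k/j)^j\le2^{-j}(110k/j)^j .$$
By the Cauchy–Schwarz inequality, $|\sum_{S\ne\emptyset}\hat q(S)m(S)|\le1$, a contradiction. □

### 3.5 The Noise Process and the Lower Bound

Given $X$ and $a$, run the procedure of Section 3.3. If it fails, set $\Psi_i=1$ for all $i$. If it succeeds, draw $v$ uniformly, and call it *good* if $f(v)\le2$ and $\Gamma(v)\le1$. If $v$ is not good, set $\Psi_i=1+sv_i$. If it is good, choose one of three modes.

- **Decoy**, with probability $f(v)/4$. Draw $a'$ with density $\prod_i2P_i(v_i\mid a')/f(v)$ with respect to the product law of means $\mu$. Set $\Psi_i=1+sv_i+\Delta_i(v_i,a')$.
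- **Correction**, with probability $1/2$. Draw $v'$ from Lemma 4 with moments $-m_v(S)/(2s^{|S|})$. Set $\Psi_i=1+sv_i+sv'_i$.
- **Idle**, with the remaining probability. Set $\Psi_i=1+sv_i$.

Finally, draw the observed labels independently, with
$$\mathbb P(\tilde y_i=-1)=(1-\eta)(1-u_i(a))\,M_i\Psi_i.\tag{14}$$
By Lemma 1(ii) and (9), this number lies between $0$ and $(1-\eta)e^{\eta/2}\le1$.

**Proposition 1.** *For every $X$ and $a$, this noise is $k$-wise independent with rates $\eta^+=0$ and $\eta^-=\eta$.*

*Proof.* By (14), positive examples are never flipped. Fix $X$, $a$, the hints of a successful run, and $v$. For $1\le|S|\le k$, the mean of $\prod_{i\in S}(\Psi_i-1-sv_i)$ is zero. This is clear if $v$ is not good. If $v$ is good, the decoy mode contributes $m_v(S)/4$ and the correction mode contributes $-m_v(S)/4$.

Hence $\prod_{i\in S}\Psi_i$ has conditional mean $\prod_{i\in S}(1+sv_i)$, which averages to $1$ over $v$. On failure it equals $1$. Lemma 1(ii) now gives $\mathbb E[\prod_{i\in S}M_i\Psi_i\mid X,a]=1$. So any set $S$ of at most $k$ negative examples keeps all its labels with probability $(1-\eta)^{|S|}$. By inclusion–exclusion, this is the claimed independence. □

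**Proposition 2.** *Under this noise, the error of every learner, averaged over $a$, exceeds $\varepsilon$.*

*Proof.* We compare the actual experiment with an *ideal* one, of law $\mathbb P^*$. In the ideal experiment, $X$, $a$ and the hints are drawn as before. Then $a'$ is drawn afresh from the law of $a$ given $X$ and the hints. On failure, all labels are $+1$. On success, the $v_i$ are drawn independently from $P_i(\cdot\mid a')$, and the labels are drawn from (14) with $\Psi_i=1+sv_i+\Delta_i$.

*The ideal experiment is symmetric.* Given $X$ and the hints, $a$ and $a'$ are i.i.d. On success, average over $v$ using (8). The labels are then independent, and $\tilde y_i=-1$ with probability $1-\eta$ times the symmetric expression (6). Exchanging $a$ and $a'$ therefore leaves the law of $(X,\tilde y,a,a')$ unchanged.

*The two classifiers are far apart.* Let $\pi(a)=\prod_l\frac1B\sum_ba(l,b)$ be the mass of the positive class. The classifiers $h_a$ and $h_{a'}$ disagree on a set of mass $\pi(a)+\pi(a')-2\pi(aa')$, where $aa'$ is the entrywise product.

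Both tables are marginally uniform. So $\pi(a)$ and $\pi(a')$ have mean $p$ and variance $p^2((1+1/B)^t-1)\le2tp^2/B$. By Chebyshev's inequality and (2), each is below $0.6p$ with probability less than $0.001$. On success, the conditional mean of $\pi(aa')$ is at most $(0.505)^{2t}\le(0.52)^tp$, so it exceeds $0.1p$ with probability less than $0.001$. With Lemma 1(iii), the disagreement has mass at least $p$ with $\mathbb P^*$-probability at least $0.97$.

On this event, any classifier has error at least $p/2$ against $h_a$ or against $h_{a'}$. Let $\mathcal E$ be the event that the learner's output has error at least $p/2$ against $h_a$. By symmetry, $\mathbb P^*(\mathcal E)\ge0.48$.

*Transfer to the actual experiment.* Let $\mathcal G$ be the event that the procedure succeeds and $v$ is good. For uniform $v$, Lemma 3 and Markov's inequality bound the probability of success with a bad $v$ by $10^{-4}$. Under $\mathbb P^*$, $v$ has density $f$. By the Cauchy–Schwarz inequality and Lemma 3, the same event has $\mathbb P^*$-probability at most $\sqrt{(1+10^{-4})10^{-4}}<0.02$. Thus $\mathbb P^*(\mathcal G)\ge0.96$.

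On $\mathcal G$, the actual law restricted to the decoy mode is exactly $\frac14\mathbb P^*$. Hence
$$\mathbb P(\mathcal E)\ge\tfrac14\,\mathbb P^*(\mathcal E\cap\mathcal G)\ge0.11 .$$
The expected error is at least $0.055\,p>\varepsilon$. □

For every learner, some table $a$ therefore gives a $\gamma$-margin problem and a $k$-wise independent noise under which its expected error exceeds $\varepsilon$. So $N_k(\gamma,\varepsilon)>n$, and Theorem 1 is proved. □

## 4 A Consequence for Independent Noise

The lower bound also applies to a restricted class of learners in the original model of [18]. Low-degree polynomial estimators are a common proxy for efficient algorithms [17].

**Corollary 1.** *Let the flips be mutually independent. Let $\gamma,\varepsilon,k$ be as in item 2 of Theorem 1, and let $n<c\eta^2/(\gamma^2\varepsilon^2L^9)$. Let $F(\mathbf x)$ be a polynomial of degree at most $k/2$ in $\tilde y_1,\dots,\tilde y_n$, whose coefficients are arbitrary functions of $\mathbf x,\mathbf x_1,\dots,\mathbf x_n$. Then, for some $\gamma$-margin problem, $\mathbb E(F(\mathbf x)-y)^2>\varepsilon$ on a fresh noise-free example $(\mathbf x,y)$.*

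*Proof.* The squared error has degree at most $k$ in the labels, so its mean is the same under every $k$-wise independent noise. It also bounds the classification error of $\operatorname{sign}F$. If its mean were at most $\varepsilon$ on every $\gamma$-margin problem, we would have $N_k\le n$. □

This bound matches the convex program (1) in both $\gamma$ and $\varepsilon$, up to logarithms, and it holds up to degree $\tilde\Omega(1/\gamma^2)$. The bound of [5], which concerns tests and statistical queries, has $\gamma^{-1/2}$ in place of $\gamma^{-2}$. Corollary 1 is not a lower bound for all polynomial-time learners under independent noise.

## 5 Conclusion

For separable data and fixed, known, nonzero noise, learning a large margin classifier from sloppy labels has two regimes, up to logarithmic factors. From pairwise independence to about $1/\gamma^2$-wise independence, $1/(\gamma^2\varepsilon^2)$ examples are necessary and a convex program needs no more. Beyond that point, $1/(\gamma^2\varepsilon)$ examples suffice. The same holds for positive and unlabeled data.

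We have not optimized the logarithmic factors, and our bounds do not match in their dependence on the noise rates. The optimal rate for minimizing the SVM functional on non-separable data under limited independence is not determined here.
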